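# On the Smallest Weight Floor for Tail Index Consistency in Dirichlet Process Mixtures of Paretos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin and Dunson showed that a Dirichlet process mixture of Pareto densities is consistent for the tail index when the prior keeps the weight of the heaviest-tailed component above a floor that decreases more slowly than $1/\log n$. We determine how far this floor can be lowered. Under mild regularity conditions on the prior, any floor of order $n^{-o(1)}$ gives consistency at every Pareto mixture with a bounded density and an isolated leading component. For a class of standard priors, including a uniform weight with a Gamma$(4,1)$ base measure, this condition is also necessary. The counterexamples come from a large deviation principle for the posterior of the tail index, with speed $\log n$ and an explicit rate function. It holds when the rest of the true mixing measure lives on a compact interval and has density bounded below there. Over compactly supported mixing measures and regular priors, we also find the exact worst-case error under a floor $n^{-\gamma}$. For $\gamma\le 1/2$, the posterior tail index can be as low as $\cos^2(\pi\gamma/2)$ times the truth, and no lower.

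## 1 Introduction

In insurance, hydrology and risk assessment, one often wants a single model for the body and the tail of a distribution. Mixing Pareto kernels over their shape parameter is a direct way to build one (Tressou 2008). The tail index of such a mixture is the left endpoint of the support of the mixing measure. A component of arbitrarily small weight can move this endpoint, so a good density estimate need not give a good tail index.

Li, Lin and Dunson (2019), hereafter LLD, showed that many location-scale mixture priors cannot learn the tail index at all. Their positive example is a Pareto mixture whose leading component is singled out and given weight at least $\underline w_n$. We call $\underline w_n$ the *floor*. Their Theorem 10 requires $\underline w_n\log n\to\infty$, and they suggest $\underline w_n=(\log n)^{-1/3}$, which is still above $0.4$ when $n=10^6$.

We address two questions about the Dirichlet process (DP) version of this model: (i) how small can the floor be, and can it be dropped altogether; and (ii) when it is too small, where does the posterior of the tail index go? For standard priors whose base density vanishes fast enough at zero, we show that the floor must be $n^{-o(1)}$, and that this is enough for true densities that are bounded. For the second question we compute posterior probabilities up to factors $n^{o(1)}$, for true mixing measures made of a leading atom and a part that fills an interval.

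Frequentist estimation of the tail index under second-order conditions is well understood (Hall and Welsh 1984; Carpentier and Kim 2015). Among Bayesian results after LLD, Tokdar, Jiang and Cunningham (2024) obtained polynomial contraction rates for a transformation model with a logistic Gaussian process prior. Palacios Ramírez, de Carvalho and Gutiérrez (2022) described the tails generated by normalized generalized gamma mixture priors. Neither paper treats the floor. Our problem requires matching upper and lower bounds on the marginal likelihood of a DP mixture. Hairault, Robert and Rousseau (2022) gave an upper bound when the truth is a finite mixture. Here the true mixing measure has infinite support, and the usual bound (Ghosal and van der Vaart 2001) is a lower bound of order $\exp(-C\log^2 n)$, too coarse to detect powers of $n$.

The inconsistency we find is related to that of Diaconis and Freedman (1986), where the shape of a DP base measure drives the posterior of a location parameter. Our proofs use the link between DPs and beta ensembles at high temperature, established for the three classical ensembles by Nakano, Trinh and Trinh (2026). They also use standard potential theory (Saff and Totik 1997). Exponents of the kind that appear below arise in the extrapolation of completely monotone functions (Brown and Grabovsky 2024).

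Section 2 sets up the model. Section 3 gives the large deviation principle, and Section 4 derives the sharp conditions on the floor. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Preliminaries for the Pareto Mixture Model

### 2.1 The Prior and the True Distribution

A probability measure $G$ on $(0,\infty)$ defines the density $\int ux^{-(u+1)}\,dG(u)$ on $[1,\infty)$. The prior $\Pi_n$ of LLD (Section 4.3) is
$$
G=w\delta_\alpha+(1-w)H,\qquad H=H_1(\cdot-\alpha),\qquad H_1\sim \mathrm{DP}(a,H_0). \tag{1}
$$
Here $\alpha$ has law $G_\alpha$ conditioned on $[0,\overline\alpha_n]$, $w$ has law $G_w$ conditioned on $[\underline w_n,1]$, and $\alpha,w,H_1$ are independent. The tail index of the mixture is $\alpha$. We assume $\overline\alpha_n\to\infty$ and $\underline w_n\to0$, allowing $\overline\alpha_n=\infty$ and $\underline w_n=0$. The following condition is in force throughout.

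**(P)** $G_w$ is Beta$(b,b')$ with $b,b'>0$. Both $G_\alpha$ and $H_0$ have finite means and bounded densities that are positive and continuous on $(0,\infty)$. The density $h$ of $H_0$ is continuously differentiable there, and $h(u)\ge\exp(-u^C)$ for some $C$ and all large $u$.

Since $h$ is bounded, the condition of LLD on the base measure holds.

The data $\mathbf X^n$ are i.i.d. from a distribution $F_0$ in the class $\mathcal{CM}_e\cap\mathcal P_2$ of LLD. This means that its mixing measure is
$$
G_0=w_0\delta_{\alpha_0}+G_1,\qquad w_0>0,\ \alpha_0>0,
$$
with $G_1$ carried by $[u_1,\infty)$ for some $u_1>\alpha_0$. We use three nested subclasses $\mathcal M_b\supset\mathcal M_c\supset\mathcal M_r$:

- $F_0\in\mathcal M_b$ if its density is bounded, that is, $G_0$ has a finite mean.
- $F_0\in\mathcal M_c$ if $G_1$ is carried by a compact interval $E=[u_1,u_2]$ with $\alpha_0<u_1<u_2$.
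- $F_0\in\mathcal M_r$ if, in addition, $G_1$ dominates a positive multiple of Lebesgue measure on $E$.

The posterior is *consistent for the tail index* if $\Pi_n(|\alpha-\alpha_0|>\epsilon\mid\mathbf X^n)\to0$ in probability for every $\epsilon>0$.

### 2.2 Two Quantities Determined by the Support

Given $\alpha_0$ and $E$, put
$$
q(u)=\big|(u-u_1)(u-u_2)(u+u_1-\alpha_0)(u+u_2-\alpha_0)\big|^{-1/2},\qquad \kappa^{-1}=2\int_{\alpha_0/2}^{u_1}q .
$$
Define a finite measure on $E$ by $d\mu=(\kappa/2\pi)\,q(u)\,du$, and a continuous function by
$$
\theta(u)=\begin{cases}1-u/\alpha_0,&0\le u\le\alpha_0/2,\\ \kappa\int_u^{u_1}q,&\alpha_0/2\le u\le u_1,\\ 0,&u\in E,\\ \kappa\int_{u_2}^uq,&u\ge u_2.\end{cases}
$$
Up to a constant factor, $\mu$ is the equilibrium measure of $E$ in the half-plane $\operatorname{Re}u>\alpha_0/2$. Informally, $n^{-\theta(u)}$ is the largest weight that an extra component at $u$ can carry without being detected.

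Let $\theta_*(u)$ equal $1-u/\alpha_0$ on $[0,\alpha_0/2]$ and $\pi^{-1}\arccos(2u/\alpha_0-1)$ on $[\alpha_0/2,\alpha_0]$.

**Proposition 1.** *On $[0,\alpha_0]$ we have $\theta(u)\ge\theta_*(u)\ge1-u/\alpha_0$, and $\theta\to\theta_*$ pointwise as $u_1\downarrow\alpha_0$ and $u_2\to\infty$. On $[\alpha_0/2,\infty)$ we have $\theta\le1/2$.*

## 3 Posterior Limit of the Tail Index

We say that the floor has *exponent* $\gamma\in[0,\infty]$ if $\log(1/\underline w_n)/\log n\to\gamma$. The model without a floor has exponent $\infty$. Let
$$
\mathcal A_\gamma=\{\alpha\in[0,\alpha_0):\theta(\alpha)\le\gamma\}\cup\{\alpha_0\}.
$$
This is an interval $[\alpha_\gamma,\alpha_0]$, which is a single point exactly when $\gamma\le\theta(\alpha_0)$. For $\alpha\in\mathcal A_\gamma$ define
$$
S(\alpha)=\int_E\log\{ah(u-\alpha)\}\,d\mu(u)-a\int_0^\infty\theta(\alpha+u)h(u)\,du-b\,\theta(\alpha)\,1(\alpha<\alpha_0), \tag{2}
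$$
and put $S=-\infty$ elsewhere. The function $S$ is continuous on $[\alpha_\gamma,\alpha_0)$ and jumps upward at $\alpha_0$. It is therefore upper semicontinuous and attains its maximum $S^*$.

**Theorem 1.** *Suppose that (P) holds, $F_0\in\mathcal M_r$, and the floor has exponent $\gamma$. Let $\mathcal C$ be a closed and $\mathcal U$ an open subset of $[0,\infty)$. For any real numbers $x>\sup_{\mathcal C}S-S^*$ and $x'<\sup_{\mathcal U}S-S^*$, with probability tending to one,*
$$
\Pi_n(\alpha\in\mathcal C\mid\mathbf X^n)\le n^{x},\qquad \Pi_n(\alpha\in\mathcal U\mid\mathbf X^n)\ge n^{x'} .
$$
*In particular, the posterior of the tail index concentrates on every neighborhood of the set of maximizers of $S$.*

The function $S$ depends on the truth only through $\alpha_0,u_1,u_2$. It depends on the prior through $a$, $b$ and $h$, so the influence of the prior does not vanish as $n$ grows.

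The terms of (2) can be read informally as follows. To fit $G_1$, the posterior needs about $\mu(E)\log n$ atoms, spread according to $\mu$. Each contributes a factor $ah(u-\alpha)$, which gives the first term. The second term is the cost of keeping the remaining DP atoms undetectable. The third is the cost of hiding a false leading component at $\alpha$ while a DP atom takes over the true one. If $h$ is increasing on the relevant range, the first term rewards moving $\alpha$ to the left, and this reward can exceed the costs.

## 4 Necessary and Sufficient Conditions for Tail Index Consistency

### 4.1 The Threshold for a Fixed Prior

**Theorem 2.** *Suppose that (P) holds.*

*(i) If $\underline w_n=n^{-o(1)}$, the posterior is consistent for the tail index at every $F_0\in\mathcal M_b$.*

*(ii) Suppose also that $h(u)\asymp u^{s-1}$ as $u\downarrow0$, with $s>1+2b$. If the floor has exponent $\gamma\in(0,\infty]$, then for every $\alpha_0>0$ there are $F_0\in\mathcal M_r$ with tail index $\alpha_0$, and $\epsilon>0$, such that*
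$$
\Pi_n(\alpha<\alpha_0-\epsilon\mid\mathbf X^n)\to1\quad\text{in probability.}
$$

*Consequently, for $h$ as in (ii) and an arbitrary floor $\underline w_n\to0$, the posterior is consistent on all of $\mathcal M_b$ if and only if $\underline w_n=n^{-o(1)}$.*

Part (i) is elementary, and the substance lies in the converse. It applies, for example, to uniform $G_w$ and $H_0=\mathrm{Gamma}(4,1)$, with any precision $a$. The counterexample can be taken to be a Pareto law mixed with a uniform mixture of slightly lighter Paretos. The density itself is then estimated at the Hellinger rate $(\log n)^4/\sqrt n$ (Lemma A.1).

**Remark 1.** Some restriction on the prior is needed in (ii). Suppose that $h$ is nonincreasing and $ah(0+)\alpha_0<2b$. The first term of (2) is then largest at $\alpha_0$. For $\alpha<\alpha_0$, Proposition 1 gives
$$
S(\alpha)-S(\alpha_0)\le \tfrac a2H_0([0,\alpha_0-\alpha])-b(1-\alpha/\alpha_0)<0 .
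$$
Such a prior is consistent without a floor at every $F_0\in\mathcal M_r$ with this tail index.

### 4.2 The Size of the Error

For a given truth, the critical exponent is $\theta(\alpha_0)$.

**Theorem 3.** *Suppose that (P) holds, $F_0\in\mathcal M_r$, and the floor has exponent $\gamma$.*

*(i) If $\gamma\le\theta(\alpha_0)$, the posterior is consistent for the tail index.*

*(ii) If $\gamma>\theta(\alpha_0)$, then $\alpha_\gamma<\alpha_0$. Given $\epsilon>0$, if $H_0=\mathrm{Gamma}(s,1)$ with $s$ fixed and sufficiently large, then $\Pi_n(|\alpha-\alpha_\gamma|<\epsilon\mid\mathbf X^n)\to1$ in probability.*

Without a floor, $\alpha_\gamma=0$. For every truth in $\mathcal M_r$, some gamma base measure then drives the posterior tail index as close to zero as we like.

The worst case under a polynomial floor has a closed form. Let
$$
\rho(\gamma)=\begin{cases}\cos^2(\pi\gamma/2),&0\le\gamma\le1/2,\\ \max(1-\gamma,0),&1/2\le\gamma\le\infty.\end{cases}
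$$

**Theorem 4.** *Suppose that the floor has exponent $\gamma$, and let $\epsilon>0$.*

*(i) For every prior satisfying (P) and every $F_0\in\mathcal M_c$,*
$$
\Pi_n\big(\rho(\gamma)-\epsilon<\alpha/\alpha_0<1+\epsilon\mid\mathbf X^n\big)\to1\quad\text{in probability.}
$$

*(ii) There are a prior satisfying (P) and an $F_0\in\mathcal M_r$ for which $\Pi_n(\alpha/\alpha_0<\rho(\gamma)+\epsilon\mid\mathbf X^n)\to1$ in probability.*

## 5 Discussion

The floor in the model of LLD can be made far smaller than $1/\log n$, for instance $\exp(-\sqrt{\log n})$. For the priors of Theorem 2(ii), it cannot be made polynomially small. The reason is that $\alpha$ is both the tail index and the location of the base measure. In the second role it is influenced by the growing number of atoms needed to fit the body of the distribution.

Our results concern DP priors, whereas the consistency theorem of LLD also covers normalized generalized gamma priors. We have not treated unbounded true densities, and we do not determine how the posterior divides its mass when $S$ has several maximizers. We also do not know whether some prior of the form (1) is consistent on all of $\mathcal M_b$ without a floor.

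## A Technical Proofs

We work with $Y=\log X$, whose density is $f_G(y)=\int ue^{-uy}dG(u)$, and we rescale $Y$ so that $\alpha_0=2$. This preserves (P) and changes $S$ only by an additive constant. Write
$$
L=\log n,\quad \theta_0=\theta(2),\quad \nu_\alpha(du)=ah(u-\alpha)\,du,\quad \Lambda(f)=\prod_{i=1}^n\frac{f(Y_i)}{f_0(Y_i)} .
$$
We use $G(F)$ for $\int F\,dG$, and $\mathrm{DP}(\lambda)$ for the DP with finite parameter measure $\lambda$. Positive constants $c,C$ may change from line to line, and $n$ is always large. "With high probability" (w.h.p.) means with $P_0$-probability tending to one. For $F_0\in\mathcal M_b$ we have $f_0(y)\asymp e^{-2y}$.

### A.1 Preliminary Contraction

Let $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and $\mathcal H_n=\{G:d_H(f_G,f_0)\le L^4/\sqrt n\}$.

**Lemma A.1.** *If $F_0\in\mathcal M_b$, there is $\delta\in(0,1)$ such that $\int\Lambda(f_G)\,d\Pi_n\ge\exp(-Cn^{1-\delta})$ w.h.p. If $F_0\in\mathcal M_c$, then w.h.p.*
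$$
\int\Lambda(f_G)\,d\Pi_n\ge e^{-CL^2},\qquad\int_{\mathcal H_n^c}\Lambda(f_G)\,d\Pi_n\le e^{-L^3}.
$$

**Proof.** We follow the moment matching method of Ghosal and van der Vaart (2001). The map $u\mapsto ue^{-u\cdot}\in L^1$ is analytic for $\operatorname{Re}u>0$, with norm $|u|/\operatorname{Re}u$. On any block $[v,2v]$, a Taylor polynomial in $u$ of degree $CL$ therefore approximates it within $n^{-2}$.

Move the mass of $G_1$ beyond $M$ to $M$, and apply Gaussian quadrature on dyadic blocks. This gives $N=O(L\log M)$ nodes in $[u_1,M]$. Require $\alpha\in[2-n^{-2},2]$ and $|w-w_0|\le n^{-2}$. If $w_0<1$, require also that the first $N$ stick-breaking atoms and proportions of $H$ be within $n^{-3}$ of those of the normalized quadrature. This event has prior probability at least $\exp\{-CN(L+M^C)\}$. On it,
$$
f_0/f_G\le C,\qquad \|f_G-f_0\|_1\le C\{n^{-2}+G_0(M,\infty)\}.
$$
Hence the first two moments of $\log(f_0/f_G)$ under $f_0$ obey the same bound as the $L^1$ distance. The two lower bounds follow from Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), which is Jensen's inequality followed by Chebyshev's. Take $M=n^\delta$ with $\delta$ small in the first case, and $M=u_2$ in the second.

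For the last bound, let $M=e^{L^4}$ and use the sieve $\{G:G[1/M,M]\ge1-n^{-2}\}$. By Markov's inequality its complement has prior probability at most $Cn^2/M$. Its densities lie within $L^1$ distance $Cn^{-2}$ of a linear space of dimension $O(L^5)$. Its Hellinger entropy at radius $n^{-1/2}$ is thus $O(L^6)$. The usual tests between Hellinger balls then separate $f_0$ from the part of the sieve outside $\mathcal H_n$, with both errors at most $e^{-cL^8}$. Fubini's theorem and Markov's inequality finish the proof. ∎

### A.2 Two Estimates for the Dirichlet Process

We use the identity of Cifarelli and Regazzini (1990). If $\tilde G\sim\mathrm{DP}(\nu)$, $\nu$ has mass $\tau$, $F>0$, and $\log F$ is $\nu$-integrable, then
$$
\mathbb E\,\tilde G(F)^{-\tau}=\exp\{-\nu(\log F)\}. \tag{A.1}
$$

**Lemma A.2.** *Let $G\sim\mathrm{DP}(\lambda)$, with $\lambda(O)$ and $\lambda(O^c)$ in a fixed compact subset of $(0,\infty)$. If $F\ge2$ on $O$ and $\int_O\log F\,d\lambda<\infty$, then*
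$$
P\Big(\int_OF\,dG\le1\Big)\asymp\exp\Big(-\int_O\log F\,d\lambda\Big).
$$

**Proof.** Write $G|_O=V\tilde G$, where $\tilde G\sim\mathrm{DP}(\lambda|_O)$ is independent of the beta variable $V$. For $x\le1/2$ we have $P(V\le x)\asymp x^{\lambda(O)}$. Take $x=1/\tilde G(F)$ and apply (A.1). ∎

The next lemma gives the joint density of many moments of a DP, up to constants that do not depend on their number.

Let $I$ be a compact interval. Let $Q$ be a monic polynomial of degree $d\le2K-1$ that is positive on $I$. Consider linear functionals $\Phi$ on $\{P/Q:\deg P\le2K-1\}$ with $\Phi(1)=1$, in the coordinates $\Phi(u^j/Q)$, $0\le j\le 2K-1$, $j\ne d$. Let $M_j$ be the Hankel matrix $(\Phi(u^{i+i'}/Q))_{0\le i,i'<j}$. When $M_K$ is positive definite, the *nodes* $x_1,\dots,x_K$ of $\Phi$ are the eigenvalues of the quadratic form $\Phi(up^2/Q)$ relative to $\Phi(p^2/Q)$, on polynomials $p$ of degree less than $K$. These are the Gaussian quadrature nodes.

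**Lemma A.3.** *Let $\nu$ be a measure on $I$ with mass $\tau$ and density $\nu'$, where $\log\nu'\in C^1(I)$. Let $\Phi$ be integration against $\tilde G\sim\mathrm{DP}(\nu)$. On the open set where $M_K$ is positive definite and all nodes are at distance more than $\eta$ from $I^c$, the law of $\Phi$ has a density comparable to*
$$
\frac1{(\det M_K)^2}\Big(\frac{\det M_K}{\det M_{K-1}}\Big)^{\tau}\prod_{j=1}^K\nu'(x_j)\,\exp\Big\{-\int\log\frac{\prod_j(u-x_j)^2}{Q(u)}\,d\nu(u)\Big\}. \tag{A.2}
$$
*The constants depend only on $I$, $\eta$ and a bound on $\|\log\nu'\|_{C^1}$.*

**Proof.** *Step 1: an approximating ensemble.* Put $\bar\nu=\nu/\tau$, $U_\nu(x)=\int\log|x-y|\,d\nu(y)$, and $e^{-V}=\tau^{-1}\nu'e^{-2U_\nu}$ on $I$. The function $V$ is continuous and has bounded variation, because $\nu'$ extended by zero has bounded variation and the logarithm is locally integrable.

Let $\beta=\tau/N$. For $N-K\le M\le N$, draw points in $I^M$ with density
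$$
Z_M^{-1}\prod_{i<j}|y_i-y_j|^{2\beta}\prod_ie^{-V(y_i)},
$$
and independently draw Dirichlet$(\beta,\dots,\beta)$ weights $v_i$. We let $N\to\infty$ with $K$ fixed.

The empirical measure $\sigma$ of the points converges to $\bar\nu$ in probability, by the usual mean-field argument. Put $\mathcal I(\sigma)=\iint\log|x-y|\,d\sigma\, d\sigma$. Relative to $\bar\nu^{\otimes M}$, the unnormalized density is
$$
\exp\Big\{\beta\sum_{i\ne j}\log|y_i-y_j|-2\sum_iU_\nu(y_i)\Big\}.
$$
Jensen's inequality gives $\log Z_M\ge-N\tau\mathcal I(\bar\nu)+O(1)$. On a closed set $\mathcal S$ of probability measures not containing $\bar\nu$, truncation of the logarithm and compactness bound the exponent by
$$
N\tau\Big\{\sup_{\sigma\in\mathcal S}\mathcal I(\sigma-\bar\nu)-\mathcal I(\bar\nu)+o(1)\Big\}.
$$
The supremum is negative, by upper semicontinuity and the strict negative definiteness of $\mathcal I$ on signed measures of mass zero. This proves the convergence.

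It follows that $\sum_i v_i\delta_{y_i}$ converges in law to $\mathrm{DP}(\nu)$. Weak convergence on $I$ implies $L^1(I)$ convergence of logarithmic potentials, so bounded convergence also gives
$$
\frac{Z_{M+1}}{Z_M}=\mathbb E\int_I\prod_i|x-y_i|^{2\beta}e^{-V(x)}dx\to\int_Ie^{2U_\nu-V}=1 .
$$
The same holds for $M=N-K-1$. In particular, the marginal density of $y_1$ is bounded for large $N$.

*Step 2: the case $Q=1$.* Let $J$ be the Jacobi matrix of $\sum_{i\le N}v_i\delta_{y_i}$, with diagonal entries $\mathsf a_i$ and squared off-diagonal entries $\mathsf b_i$. Let $\mathfrak m$ be the vector of its moments of orders $1,\dots,2N-1$. For ordered points, the classical change of variables (Dumitriu and Edelman 2002) is
$$
\prod_iv_i\prod_{i<j}(y_i-y_j)^2=\det M_N=\prod_{i<N}\mathsf b_i^{N-i},\qquad
\frac{dy\,dv}{\prod_iv_i}=d\mathsf a\prod_{i<N}\frac{d\mathsf b_i}{\mathsf b_i}=\frac{d\mathfrak m}{(\det M_N)^2}.
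$$
The last equality holds because the moments depend triangularly on the entries of $J$. With respect to this measure, $J$ has density
$$
C_N\prod_{i<N}\mathsf b_i^{\beta(N-i)}e^{-\operatorname{tr}V(J)}\,1(\operatorname{spec}J\subset I),\qquad C_M=\frac{M!\,\Gamma(M\beta)}{Z_M\Gamma(\beta)^M}.
$$
Step 1 gives $C_N/C_{N-K}\to\tau^K$.

Split $J$ into its top $K\times K$ block $J_K$, its bottom block $J'$, and $\mathsf b=\mathsf b_K$. With respect to the corresponding measure in size $K$, the marginal density of $J_K$ is
$$
(\tau^K+o(1))\prod_{i<K}\mathsf b_i^{\beta(N-i)}e^{-\operatorname{tr}V(J_K)}\,\Xi,
$$
where
$$
\Xi=\mathbb E\int_0^\infty\mathsf b^{\beta(N-K)-1}e^{\operatorname{tr}V(J_K\oplus J')-\operatorname{tr}V(J)}\,1(\operatorname{spec}J\subset I)\,d\mathsf b
$$
and $J'$ comes from the ensemble of size $N-K$.

We claim that $\Xi\asymp1$. The matrices $J$ and $J_K\oplus J'$ differ by rank two, so their eigenvalue counting functions differ by at most two. The difference of traces is therefore bounded by twice the variation of $V$. The indicator forces $\mathsf b\le|I|^2$, which gives the upper bound.

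For the lower bound, let $T=\sum_jv_j'/\operatorname{dist}(y_j',I^c)$, where $v_j',y_j'$ are the weights and points of $J'$. Taking Schur complements at the two endpoints of $I$ shows that the indicator equals one when $\mathsf b\le\eta/T$. Since $\mathbb E\sqrt{v_j'}=O(1/N)$ and $y_j'$ has a bounded density, $\mathbb E\sqrt T\le C$. This proves the claim.

The eigenvalues of $J_K$ are the nodes, and $\prod_{i<K}\mathsf b_i=\det M_K/\det M_{K-1}$. Thus the upper and lower density bounds converge locally uniformly to constant multiples of (A.2). They pass to the weak limit.

*Step 3: general $Q$.* Let $\mathcal L$ be the image of $s^{\tau-1}ds/\Gamma(\tau)\otimes\mathrm{DP}(\nu)$ under $(s,\tilde G)\mapsto\xi=s\tilde G$. By (A.1), its Laplace functional is $\exp\{-\nu(\log F)\}$. Hence $\xi\mapsto\xi/Q$ maps $\mathcal L$ to $e^{\nu(\log Q)}\mathcal L$. This is the invariance property of Tsilevich, Vershik and Yor (2001).

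For $Q=1$, expression (A.2) is homogeneous of degree $\tau-2K$ in the moments of orders $0,\dots,2K-1$. By Step 2, it is therefore comparable to their density under $\mathcal L$. Consequently (A.2), for general $Q$, is comparable to the density of $(\xi(u^j/Q))_{j<2K}$ under $\mathcal L$. As $Q$ is monic, replacing the coordinate $\xi(u^d/Q)$ by $s=\xi(1)$ has Jacobian one. Dividing the other coordinates by $s$ separates the factor $s^{\tau-1}ds$ and proves the lemma. ∎

### A.3 Rational Functions and Exponential Sums

In this subsection $F_0\in\mathcal M_c$. For complex $u$ define
$$
\chi_x(u)=\frac{u-x}{u+x-2},\qquad\vartheta(u)=\frac12+2\int\log|\chi_x(u)|\,d\mu(x).
$$
The function $\vartheta$ is continuous on the Riemann sphere and harmonic off $E\cup(2-E)$. It satisfies $\vartheta(2-u)=1-\vartheta(u)$. It equals $1/2$ on the line $\operatorname{Re}u=1$ and is smaller to the right of that line.

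Cauchy's formula gives
$$
\{(u-u_1)(u-u_2)(u+u_1-2)(u+u_2-2)\}^{-1/2}=\frac1\pi\int_E\Big(\frac1{u-x}-\frac1{u+x-2}\Big)q(x)\,dx
$$
for the branch that behaves like $u^{-2}$ at infinity. So the derivative of $\vartheta$ along the real axis is $-\kappa q$ on $(1,u_1)$, zero on $E$, and $\kappa q$ beyond $u_2$. Thus $\vartheta=\theta$ on $[1,\infty)$. Also $\vartheta(u)\le C\operatorname{dist}(u,E)^{1/2}$, and $\vartheta>0$ off $E$ by the maximum principle.

**Proof of Proposition 1.** The last assertion has just been shown. Put $z=u-1$ and $z_i=u_i-1$. On $[0,z_1)$ we have $q=(z_1^2-z^2)^{-1/2}(z_2^2-z^2)^{-1/2}$, and $2\theta$ is the proportion of $\int_0^{z_1}q$ lying to the right of $z$. Deleting the increasing second factor lowers this proportion to $(2/\pi)\arccos(z/z_1)\ge(2/\pi)\arccos z$. Both inequalities become equalities as $z_2\to\infty$ and $z_1\downarrow1$. Finally, $\arccos z\ge\pi(1-z)/2$ on $[0,1]$ by concavity. ∎

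By reflection, Proposition 1 also gives $\vartheta\le\theta$ on $[0,1]$.

For $\lambda>0$, let $B_\lambda=\prod_{j=1}^k\chi_{x_j}^2$, where $k=\lfloor\mu(E)\lambda\rfloor$ and $x_j$ is the $(j-\frac12)/k$ quantile of $\bar\mu=\mu/\mu(E)$. From now on set
$$
D=L^{1/3},\quad\ell=L-D,\quad k=\lfloor\mu(E)\ell\rfloor,\quad d=2k+1,\quad r=B_\ell\,\chi_{u_1}=P_*/Q,
$$
where $P_*$ and $Q$ are monic of degree $d$. Thus $e^{cD}$ exceeds every power of $L$, while $e^{CD^2}=n^{o(1)}$. Let $\mathcal R_m=\{P/Q:\deg P\le d+2m\}$, with real $P$, and let $\|R\|_E=\sup_E|R|$. Let $g$ be the Green function of $\mathbb C\setminus E$ with pole at infinity.

**Lemma A.4.** *(i) For large $\lambda$, $|B_\lambda|\asymp e^{\lambda(\vartheta-1/2)}$ outside any fixed neighborhood of $E\cup(2-E)$, and $\|B_\lambda\|_E\le\lambda^Ce^{-\lambda/2}$.*

*(ii) If $m=O(D)$ and $R\in\mathcal R_m$, then*
$$
|R|\le C\|R\|_E\,e^{\ell\vartheta+2mg},\qquad |R/r|\le C\|R\|_E\,e^{\ell/2+2mg}.
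$$
*The first bound holds on $\operatorname{Re}u\ge0$, and the second outside any fixed neighborhood of $E$.*

*(iii) If moreover $F_0\in\mathcal M_r$, then $\|R\|_E\le CL^2G_1(|R|)$.*

**Proof.** Let $U(u)=\int\log|u-x|\,d\bar\mu(x)$. For any $F$ on $E$, the difference $|\sum_jF(x_j)-k\bar\mu(F)|$ is at most the variation of $F$. Taking $F=\log|u-\cdot|$ gives $\sum_j\log|u-x_j|=kU(u)+O(1)$ away from $E$. For $u\in E$, take $F=\log\max(|u-\cdot|,k^{-2})$. Since $\bar\mu$ gives mass $O(\sqrt\epsilon)$ to intervals of length $\epsilon$, this yields the upper bound $kU(u)+O(\log k)$. Part (i) follows.

On $E$ we have $\log Q=dU+\ell/2+O(1)$. For $R=P/Q$, apply the maximum principle to $\log|P|-dU-2mg$ outside $E$. It gives
$$
|P|\le C\|R\|_E\exp(dU+\ell/2+2mg)\quad\text{on }\mathbb C.
$$
Dividing by $Q$ or by $P_*$ proves (ii).

Within distance $L^{-2}$ of $E$, part (ii) gives $|R|\le C\|R\|_E$. Cauchy's estimate then gives $\|R'\|_E\le CL^2\|R\|_E$, which implies (iii). ∎

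Give $L^2(0,\infty)$ the inner product $\langle\phi,\phi'\rangle=2w_0\int\phi\phi'$, and put $e_u(y)=e^{-(u-1)y}$. Let $\mathsf P$ be either $r$ or $B_L\chi_{u_1}^2$. Let $\mathcal K(\mathsf P)$ be the real span of the functions $y^ie_x(y)$, where $x$ is a zero of $\chi_2\mathsf P$ of multiplicity greater than $i$. For $\phi\in\mathcal K(\mathsf P)$ define
$$
\psi_\phi(y)=e^y\phi(y),\qquad R_\phi(u)=\int_0^\infty\psi_\phi(y)\,ue^{-uy}dy,
$$
so that $G(R_\phi)=\int\psi_\phi f_G$. The map $\phi\mapsto R_\phi$ is a bijection onto the real rational functions that have the denominator of $\mathsf P$ and are bounded at infinity. It sends $e_2$ to $1$, and it sends $\mathcal K:=\mathcal K(r)$ onto $\mathcal R_0$. Finally, put
$$
\omega(y)=e^{2y}f_0(y)/(2w_0),\qquad\text{so that }1\le\omega(y)\le1+Ce^{-cy}.
$$

**Lemma A.5.** *Let $\phi\in\mathcal K(\mathsf P)$.*

*(i) $\|\phi\|\le C\sup_{\operatorname{Re}u=1}|R_\phi(u)|$. For $\operatorname{Re}u<1$,*
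$$
|R_\phi(u)|\le C\|\phi\|\,|(u-2)\mathsf P(u)|\,(1-\operatorname{Re}u)^{-1/2}.
$$

*(ii) There is a linear functional $\sigma_\phi$ on functions analytic near $E$, vanishing on multiples of $\mathsf P$, such that $e^{-y}\phi(y)=R_\phi(0)e^{-2y}+\sigma_\phi(ue^{-uy})$. For a fixed contour $\Gamma\subset\{\operatorname{Re}u>2\}$ around $E$, and $F$ analytic on and inside it, $|\sigma_\phi(F)|\le C\|\phi\|\sup_\Gamma|F/\mathsf P|$.*

*(iii) $\|\psi_\phi\|_\infty\le n^{1/2-c}\|\phi\|$. If $G\in\mathcal H_n$, then $\int|\psi_\phi||f_G-f_0|\le L^Cn^{-1/2}\|\phi\|$.*

*(iv) Let $\Delta$ be a signed measure on $(1,\infty)$ with $\int u\|e_u\|\,d|\Delta|<\infty$. The distance from $\int ue_u\,d\Delta$ to $\mathcal K$ is $\|\int(u-2)r(u)e_u\,d\Delta\|$.*

*(v) For any orthonormal family $(\phi_j)$ in $\mathcal K$, $\sum_j\int\phi_j^2(\omega-1)=O(\sqrt d)$.*

**Proof.** We use standard facts about model spaces (Nikolski 1986). In the variable $z=u-1$, the function $\Theta=\chi_2\mathsf P$ is a Blaschke product for the right half-plane. The Laplace transform $\phi\mapsto\hat\phi$ identifies the complex span of $\mathcal K(\mathsf P)$ with $H^2\ominus\Theta H^2$, and $R_\phi(u)=u\hat\phi(u-1)$.

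Plancherel's theorem gives the first bound in (i). The function $\hat\phi(-z)\Theta$ belongs to $H^2$ and has the same norm as $\hat\phi$. The pointwise bound for $H^2$ functions, together with $\chi_x(2-u)=1/\chi_x(u)$, gives the second.

Inverting the Laplace transform of $\psi_\phi$ by residues gives the representation in (ii), with
$$
\sigma_\phi(F)=\frac1{2\pi i}\oint_\Gamma\frac{R_\phi(2-u)}{u(u-2)}F(u)\,du .
$$
The poles inside $\Gamma$ are cancelled by the zeros of $\mathsf P$, and the bound follows from (i).

Hence $\|\psi_\phi\|_\infty\le C\|\phi\|\sup_{\Gamma\cup\{2\}}|1/\mathsf P|$, and Lemma A.4(i) gives the first part of (iii). For the second, use
$$
\int|\psi||f_G-f_0|\le2d_H(f_G,f_0)\|\psi\|_{L^2(f_0)}+d_H^2(f_G,f_0)\|\psi\|_\infty .
$$

For real $u>1$, $\hat e_u$ is a reproducing kernel. Its projection onto $\Theta H^2$ is $\chi_2(u)r(u)\,\Theta\hat e_u$. Multiplication by $\Theta$ is an isometry, which proves (iv).

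It suffices to prove (v) for one orthonormal basis. The Takenaka–Malmquist basis satisfies $|\hat\phi_j(i\xi)|^2\le C/(1+\xi^2)$. Split each $\phi_j$, extended by zero, at the frequency $|\xi|=\sqrt d$. The high-frequency parts have total squared norm $O(\sqrt d)$. By Bessel's inequality, the squares of the low-frequency parts sum to $O(\sqrt d)$ at each point. Since $\omega-1$ is bounded and integrable, (v) follows. ∎

Lemmas A.4(ii) and A.5(i) give
$$
\|\phi\|\le C\sqrt n\,e^{-D/2}\|R_\phi\|_E,\qquad\phi\in\mathcal K. \tag{A.3}
$$
Fix a compact interval $I\subset(2,\infty)$ containing $E$ in its interior, and write $G^o=G|_{I^c}$.

**Lemma A.6.** *Fix a small $\eta>0$. Uniformly over $G\in\mathcal H_n$:*

*(i) $\int_{|u-2|\ge\eta}n^{\theta(u)}\,dG^o(u)\le L^C$.*

*(ii) If $\mathcal N$ is an interval with $(2-\eta,2+\eta)\subset\mathcal N\subset(2-3\eta,2+3\eta)$, then, with $C$ independent of $\eta$,*
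$$
|G(\mathcal N)-w_0|+\Big|\int_{\mathcal N}(u-2)\,dG\Big|\le n^{-\theta_0+C\eta}.
$$

*(iii) $|\int_IR\,dG-G_1(R)|\le e^{-cD}\|R\|_E$ for all $R\in\mathcal R_0$.*

**Proof.** Put $W=\sqrt nB_L$ and $\zeta(u)=(u-2)/(u+u_1-2)$. On $[0,\infty)$ we have $W\ge0$. Moreover $W\le L^C$ on $E$, and $W\asymp n^\vartheta$ off $I$. Apply Lemma A.5(i) and (iii) to $B_L\zeta^i$, which has modulus at most one on $\operatorname{Re}u=1$. This gives $|(G-w_0\delta_2)(W\zeta^i)|\le L^C$ for $i=0,1,2$. The case $i=2$ shows that $\int_IW\,dG\le L^C$. Therefore
$$
|(G^o-w_0\delta_2)(W\zeta^i)|\le L^C,\qquad i=0,1,2. \tag{A.4}
$$
The case $i=2$ proves (i) for the range $u\ge1$. For $u<1$, use
$$
\int n^{-u/2}dG=P_G(Y>L/2)\le2P_0(Y>L/2)+2d_H^2(f_G,f_0)\le L^C/n .
$$

Suppose that $F/W$ is analytic in a fixed disc around $2$, and bounded by $\varepsilon$ there and on $(0,\infty)\setminus I$. Then $F/W=c_0+c_1\zeta+O(\varepsilon\zeta^2)$ on $(0,\infty)\setminus I$, with $c_0,c_1=O(\varepsilon)$. By (A.4),
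$$
|(G^o-w_0\delta_2)(F)|\le\varepsilon L^C.
$$
Taking $F=1_{\mathcal N}$ and $F=(u-2)1_{\mathcal N}$ proves (ii). For $F=R\in\mathcal R_0$, Lemma A.4 allows $\varepsilon=Ce^{-cD}\|R\|_E$. In addition, $|(G-G_0)(R)|\le L^Ce^{-D/2}\|R\|_E$ by (A.3) and Lemma A.5(iii). Subtracting proves (iii). ∎

### A.4 The Prior Density Near the Truth

Now let $F_0\in\mathcal M_r$. Define a reference measure $\Pi$ by giving $\alpha$ Lebesgue measure on $(0,2+\eta_0]$, where $2<2+\eta_0<\min I$, and letting
$$
G\mid\alpha\sim\mathrm{DP}(b\delta_\alpha+\nu_\alpha).
$$
This is model (1) with $w\sim\mathrm{Beta}(b,a)$. On the set $\{\alpha\le2+\eta_0,\ \underline w_n\le w\le(1+w_0)/2\}$ we have $\Pi_n\le C\Pi$. If also $\alpha$ is bounded away from zero, then $\Pi_n\ge c\Pi$. Given $(\alpha,G^o)$, the measure $G|_I/G(I)$ has law $\mathrm{DP}(\nu_\alpha|_I)$.

Let $\mathcal K_1$ be the orthogonal complement of $e_2$ in $\mathcal K$; it has dimension $d$. Define $t(G)\in\mathcal K_1$ and $z_i(G)\in\mathbb R$ by
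$$
\langle t(G),\phi\rangle=\sqrt n\,(G-G_0)(R_\phi)\quad(\phi\in\mathcal K),\qquad z_i(G)=\int_Iu^ir\,d(G-G_0).
$$
Given $G^o$, the vector $(t,z_1,\dots,z_{2m})$ is an affine coordinate system for the functional $\Psi(R)=\int_IR\,dG$ on $\mathcal R_m$, whose value $\Psi(1)$ is fixed. Call a value of this vector *admissible* if the corresponding functional satisfies
$$
|\Psi(R)-G_1(R)|\le L^{-5}\|R\|_E\qquad\text{for all }R\in\mathcal R_m .
$$
Put $S_I(\alpha)=\int\log\nu_\alpha'\,d\mu-\int_I\theta\,d\nu_\alpha$.

**Lemma A.7.** *There are numbers $A_n>0$, not depending on $m$, with the following property. For $m=O(D)$, the conditional density of $(t,z_1,\dots,z_{2m})$ given $(\alpha,G^o)$ equals*
$$
A_n\,n^{m+S_I(\alpha)+o(1)}
$$
*on the admissible values, uniformly in these values and in $(\alpha,G^o)$.*

**Proof.** Apply Lemma A.3 with $K=k+m+1$, $\nu=\nu_\alpha|_I$ and $\Phi=\Psi/\Psi(1)$. Let $\Phi_0=G_1/(1-w_0)$, and let $\mathfrak h_j$ be the minimum of $\Phi_0(p^2/Q)$ over monic $p$ of degree $j$.

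By Lemma A.4(iii), $\Phi(R)=\{1+O(L^{-3})\}\Phi_0(R)$ for every $R\in\mathcal R_m$ that is nonnegative on $E$. Hence $M_K$ is positive definite, and
$$
\det M_K\sim\prod_{j<K}\mathfrak h_j,\qquad\det M_K/\det M_{K-1}\sim\mathfrak h_{K-1}.
$$
By the min-max principle, the nodes of $\Phi$ are within $O(L^{-3})$ of those of $\Phi_0$, which lie in $E$.

For $k\le j\le K$ we have
$$
\mathfrak h_j=n^{-1/2}e^{O(D)}. \tag{A.5}
$$
For the upper bound, take $p$ to be $u^{j-k}$ times the monic polynomial vanishing at the $k$ quantiles, and use Lemma A.4(i). For the lower bound, apply the second bound of Lemma A.4(ii) to $R=(u-u_1)p^2/Q\in\mathcal R_{j-k}$, let $u\to\infty$, and use Lemma A.4(iii).

The nodes of $\Phi_0$ are the zeros of the polynomial $p$ that attains $\mathfrak h_K$. By (A.5) and Lemma A.4, $|p^2/P_*|\le e^{O(D)}$ locally uniformly off $E$. So any weak limit of the empirical measures of the nodes has logarithmic potential at most that of $\bar\mu$ off $E$. The difference of the potentials is harmonic there and vanishes at infinity. By the maximum principle it is zero, and the limit is $\bar\mu$.

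Since $K/L\to\mu(E)$, we obtain for the nodes $x_j$ of $\Phi$
$$
\prod_j\nu'(x_j)=n^{\int\log\nu'\,d\mu+o(1)},\qquad\int\log\frac{\prod_j(u-x_j)^2}{Q}\,d\nu=L\int\Big(\theta-\frac12\Big)d\nu+o(L).
$$
Both statements are uniform in $\alpha$, because the functions $\log\nu'$ and $U_\nu$ form bounded equicontinuous families. The term $1/2$ cancels against $\mathfrak h_{K-1}^\tau$. Thus the density of $\Phi$ is $n^{S_I(\alpha)+o(1)}\prod_{j<K}\mathfrak h_j^{-2}$.

By (A.5), the factors with $j>k$ contribute $n^me^{O(D^2)}$. The change to the coordinates $(t,z)$ is block triangular, and $u^iP_*$ is monic of degree $d+i$. Its Jacobian is therefore $\Psi(1)^{d+2m}=(1-w_0)^dn^{o(1)}$ times a number that does not depend on $m$, $\alpha$ or $G^o$. Collect the factors that depend only on $n$ and $F_0$ into $A_n$. ∎

### A.5 Proof of Theorem 1

Put $N_n=A_n(2\pi e)^{d/2}n^{-2\theta_0}$. A ball of radius $(1+o(1))\sqrt d$ in dimension $d$ or $d-1$ has volume $(2\pi e)^{d/2}n^{o(1)}$. We prove two local bounds, for any $\bar\alpha\in\mathcal A_\gamma$ and $\epsilon>0$. First, for sufficiently small $\eta>0$, w.h.p.
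$$
\int_{\mathcal H_n\cap\{|\alpha-\bar\alpha|<\eta\}}\Lambda(f_G)\,d\Pi_n\le N_nn^{S(\bar\alpha)+\epsilon}+e^{-L^3}. \tag{A.6}
$$
Second, for every $\eta>0$, w.h.p.
$$
\int_{|\alpha-\bar\alpha|<\eta}\Lambda(f_G)\,d\Pi_n\ge N_nn^{S(\bar\alpha)-\epsilon}. \tag{A.7}
$$
We use the following elementary bound for i.i.d. centered vectors $\xi_i$ with covariance $\Sigma$:
$$
\operatorname{Var}\Big\|n^{-1/2}\sum_i\xi_i\Big\|^2\le2\operatorname{tr}\Sigma^2+\mathbb E\|\xi_1\|^4/n. \tag{A.8}
$$

**Step 1: Upper bound on the prior mass.** For $|\alpha-\bar\alpha|<\eta$, let $\mathcal N_\alpha$ be the open interval of radius $2\eta$ centered at $2+\alpha-\bar\alpha$, and let $O_\alpha=(I\cup\mathcal N_\alpha)^c$. By Lemma A.6, every $G\in\mathcal H_n$ satisfies three conditions that involve only $G^o$:

- $\int_{O_\alpha}n^{\theta-\eta}dG\le1$;
- $|G(\mathcal N_\alpha)-w_0|\le n^{-\theta_0+C\eta}$;
- the mean of the normalized restriction of $G$ to $\mathcal N_\alpha$ is within $n^{-\theta_0+C\eta}$ of $2$.

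Given $\alpha$, the restriction $G|_{O_\alpha}$, the beta variable $G(\mathcal N_\alpha)/G(\mathcal N_\alpha\cup I)$, and the normalized restriction to $\mathcal N_\alpha$ are independent. By Lemma A.2, the first condition has probability at most
$$
C\exp\Big\{-L\int_{O_\alpha}(\theta-\eta)\,d(b\delta_\alpha+\nu_\alpha)\Big\}.
$$
For small $\eta$, the point $\alpha$ lies in $O_\alpha$ exactly when $\bar\alpha<2$.

The first condition implies $G(O_\alpha)=o(1)$. The beta density is bounded near $w_0\in(0,1)$, so the second condition then has conditional probability at most $Cn^{-\theta_0+C\eta}$. The mean in the third condition is $\alpha$ plus a random variable whose law does not depend on $\alpha$. Its probability, integrated over $\alpha$, is thus at most $2n^{-\theta_0+C\eta}$.

By Lemma A.6(iii), $t(G)$ is admissible for $m=0$ whenever $G\in\mathcal H_n$. Lemma A.7 now shows that, for small $\eta$ and every ball $\mathcal B\subset\mathcal K_1$,
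$$
\Pi\big(\mathcal H_n,\ |\alpha-\bar\alpha|<\eta,\ t(G)\in\mathcal B\big)\le A_n\operatorname{vol}(\mathcal B)\,n^{S(\bar\alpha)-2\theta_0+\epsilon/2}. \tag{A.9}
$$

**Step 2: Proof of (A.6).** Choose an orthonormal basis $\phi_j$ of $\mathcal K_1$, and let $\psi=(\psi_{\phi_j})_j$. The statistic
$$
T=n^{-1/2}\sum_i\{\psi(Y_i)-\mathbb E_0\psi\}
$$
has mean $t(G)$ under $P_G$. Under $P_0$, its covariance has bounded operator norm, and has trace at most $d+O(\sqrt d)$ by Lemma A.5(v). By (A.8) and Lemma A.5(iii), $\|T\|\le\varrho:=(d+d^{2/3})^{1/2}$ w.h.p.

For $G\in\mathcal H_n$, couple each observation from $f_G$ maximally with one from $f_0$. By Lemma A.5(iii), each coordinate of the difference between the two values of $\psi$ is bounded by $2n^{1/2-c}$. Its second moment is at most $2\int\psi_{\phi_j}^2|f_G-f_0|\le L^Cn^{-c}$. Bernstein's inequality, applied to each coordinate at level $1/d$, gives
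$$
P_G(\|T\|\le\varrho)\le P_0(\|T+t(G)\|\le\varrho+1)+e^{-n^{c}}.
$$
The left side equals $\mathbb E_0[\Lambda(f_G)1(\|T\|\le\varrho)]$. Integrate over $\mathcal H_n\cap\{|\alpha-\bar\alpha|<\eta\}$, and apply (A.9) to the ball of radius $\varrho+1$ centered at $-T$. Markov's inequality gives (A.6).

**Step 3: Lower bound on the prior mass.** By continuity, it suffices to prove (A.7) in two cases: $\bar\alpha=2$, or $\bar\alpha\in(0,2)\setminus\{1\}$ with $\theta(\bar\alpha)<\gamma$. Fix a small $\delta\in(0,\eta)$ and put
$$
F(u)=n^{\theta(u)+\delta}(1+u)(1+|u-1|^{-1}),\qquad\varepsilon_n=n^{-\theta_0-\delta}.
$$
Let $\mathcal O$ be the event that $|\alpha-\bar\alpha|<\delta$, $w\ge\underline w_n$, and
$$
G^o=v\delta_x+G',\qquad|v-w_0|\le\varepsilon_n,\quad2-\varepsilon_n\le x\le2,\quad G'\ge0,\quad G'(F)\le2 .
$$

If $\bar\alpha=2$, we realize this event with $(x,v)=(\alpha,w)$ and $\int_{I^c}F\,dH\le1$. If $\bar\alpha<2$, we break off the first stick, $H=V\delta_x+(1-V)H'$. We then take $v=(1-w)V$ and require $1/2\le wF(\alpha)\le1$ and $\int_{I^c}F\,dH'\le1$. For small $\delta$, this choice of $w$ respects the floor, and it has probability of order $n^{-b(\theta(\alpha)+\delta)}$.

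In both cases the conditions on $(x,v)$ contribute a factor of order $\varepsilon_n^2$. The logarithm of $(1+u)(1+|u-1|^{-1})$ has bounded $\nu_\alpha$-integral. Lemma A.2 therefore gives, for small $\delta$,
$$
\pi_n:=n^{-\delta}\int_{\mathcal O}n^{S_I(\alpha)}d\Pi\ge n^{S(\bar\alpha)-2\theta_0-\epsilon/2}. \tag{A.10}
$$
On $\mathcal O$, Lemma A.4(ii) and Cauchy's estimate on a disc of radius $1/L$ around $2$ give
$$
|(G^o-w_0\delta_2)(R)|\le n^{-\delta/2}\|R\|_E,\qquad R\in\mathcal R_0. \tag{A.11}
$$

Let $\mathcal K_0=\{\phi\in\mathcal K_1:R_\phi(0)=0\}$, which consists of the elements of $\mathcal K_1$ with no $e_2$ term. It has dimension $d-1$, since $e_{u_1}$ is not orthogonal to $e_2$. Write $t'$ for the projection of $t$ onto $\mathcal K_0$. Let $m=\lceil C_0D\rceil$, and let $\mathcal G$ be the part of $\mathcal O$ on which
$$
\|t'\|\le3\sqrt d,\qquad\|t-t'\|\le n^{-\delta},\qquad\max_{1\le i\le2m}|z_i|\le n^{-1/2}e^{-C_1D}. \tag{A.12}
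$$
We choose $C_0$ large, and then $C_1$ large in terms of $C_0$.

Given $(\alpha,G^o)\in\mathcal O$, every vector satisfying (A.12) is admissible. To check this, let $\sigma=2w_0n^{-1/2}\sigma_{t'}$. By Lemma A.5(ii), $\sigma(R_\phi)=n^{-1/2}\langle t',\phi\rangle$ and $\sigma(u^ir)=0$. Take $\Gamma$ so close to $E$ that $2m\sup_\Gamma g\le D/8$. Lemmas A.4(ii) and A.5(ii) then give
$$
|\sigma(R)|\le e^{-D/4}\|R\|_E,\qquad R\in\mathcal R_m.
$$
It remains to bound $\Delta=\Psi-G_1-\sigma$. On $\mathcal R_0$, (A.3) and (A.11) give $|\Delta(R)|\le2n^{-\delta/2}\|R\|_E$. Also $\Delta(u^ir)=z_i$. Write a general $R\in\mathcal R_m$ as
$$
R=R_0+r\sum_{i=1}^{2m}c_iu^i,\qquad R_0\in\mathcal R_0,
$$
where the $c_i$ are Laurent coefficients of $R/r$ at infinity. Lemma A.4(ii) on a large circle gives $\sum_i|c_i|\le\sqrt n\,e^{CD}\|R\|_E$, and hence $\|R_0\|_E\le e^{CD}\|R\|_E$. For large $C_1$ we obtain $|\Delta(R)|\le e^{-D}\|R\|_E$, which proves admissibility.

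The box for $z$ in (A.12) has volume $n^{-m}e^{O(D^2)}$. By Lemma A.7, the image of $\Pi|_{\mathcal G}$ under $G\mapsto t'$ therefore has density
$$
A_n\pi_n\,n^{o(1)}\quad\text{uniformly on }\{\|t'\|\le3\sqrt d\}. \tag{A.13}
$$

**Step 4: Approximation by a linear family.** For $t'\in\mathcal K_0$ with $\|t'\|\le3\sqrt d$, let
$$
f_{t'}(y)=f_0(y)+2w_0n^{-1/2}e^{-y}t'(y).
$$
This integrates to one, and $\|f_{t'}/f_0-1\|_\infty\le n^{-c}$. We claim that, for $G\in\mathcal G$ and $t'=t'(G)$,
$$
d_H^2(f_G,f_{t'})\le C/n,\qquad f_{t'}/f_G\le C. \tag{A.14}
$$
The second bound holds because $f_G\ge vxe^{-xy}\ge ce^{-2y}$.

For the first, let $G^-=G|_{(0,1)}$, $f^-=\int ue^{-uy}dG^-$, and $\varphi=e^y(f_G-f^--f_{t'})$. For $\phi\in\mathcal K$,
$$
\int\varphi\phi=n^{-1/2}\langle t-t',\phi\rangle-G^-(R_\phi).
$$
By Lemmas A.4(i) and A.5(i), $|R_\phi(u)|\le C\|\phi\|n^{\theta(u)-1/2}(1-u)^{-1/2}$ on $(0,1)$. Since $G'(F)\le2$, the projection of $\varphi$ onto $\mathcal K$ has norm $O(n^{-1/2})$.

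By Lemma A.5(iv), the distance from $\varphi$ to $\mathcal K$ is
$$
\Big\|\int_{u>1}(u-2)r(u)e_u\,d(G-G_0)\Big\|.
$$
Outside $I$ we have $|r|\le Ce^{D/2}n^{\theta-1/2}$, and the integrand vanishes at $2$. On $\mathcal O$, this region contributes $O(e^{D/2}n^{-1/2-\delta})$.

On $I$, approximate the analytic $L^2$-valued function $(1-2/u)e_u$ by its Chebyshev series of degree $2m-1$. The error is $O(e^{-cm})$, and the monomial coefficients have total norm at most $e^{Cm}$. The contribution of $I$ is thus at most
$$
e^{Cm}\max_i|z_i|+Ce^{-cm}\int_IB_\ell\,d(G+G_0).
$$
Since $B_\ell\in\mathcal R_0$, admissibility bounds the last integral by $C\|B_\ell\|_E\le n^{-1/2}e^D$. Our choices of $C_0$ and $C_1$ make both terms $O(n^{-1/2})$. Hence $\|\varphi\|=O(n^{-1/2})$.

On $(0,1)$ we have $\theta(u)=1-u/2$, so
$$
\int_{L/2}^\infty f^-\le2n^{-1-\delta},\qquad\big\|e^yf^-1(y\le L/2)\big\|\le C\sqrt L\,n^{-1/2-\delta}.
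$$
If $f-f'=p_1+p_2$, then $(\sqrt f-\sqrt{f'})^2\le2|p_1|+4p_2^2/f'$. Apply this with $f=f_G$, $f'=f_{t'}\asymp e^{-2y}$ and $p_1=f^-1(y>L/2)$. This proves (A.14).

**Step 5: Proof of (A.7).** In an orthonormal basis $\phi_j$ of $\mathcal K_0$, we have $f_{t'}/f_0=1+n^{-1/2}t'\cdot\xi$, where $\xi=(\psi_{\phi_j}/\omega)_j$. Under $P_0$, the vector $\xi$ is centered. Its covariance $\Sigma$ is at most the identity, since $\omega\ge1$, and $\operatorname{tr}\Sigma=d-O(\sqrt d)$ by Lemma A.5(v). Also $\mathbb E_0\|\xi\|^4/n\to0$ by Lemma A.5(iii).

It follows that the empirical second moment matrix of $\xi$ differs from $\Sigma$ by $o_P(1)$ in Hilbert–Schmidt norm. By (A.8), $Z=n^{-1/2}\sum_i\xi(Y_i)$ satisfies $\|Z\|^2=d+o_P(d)$. Expanding the logarithm gives, uniformly for $\|t'\|\le3\sqrt d$,
$$
\log\Lambda(f_{t'})\ge t'\cdot Z-\tfrac12\{1+o_P(1)\}\|t'\|^2=\tfrac12\big(d-\|t'-Z\|^2\big)-o_P(d).
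$$
Integrating over the ball of radius $\sqrt d$ around $Z$ and using (A.13), we get
$$
\int_{\mathcal G}\Lambda(f_{t'(G)})\,d\Pi\ge A_n\pi_n(2\pi e)^{d/2}n^{-o_P(1)}. \tag{A.15}
$$

We now replace $f_{t'}$ by $f_G$. For a fixed integer $j\ge1$ and $0\le x\le C$,
$$
x^{j+1}\le1+(j+1)(x-1)+C_j(\sqrt x-1)^2.
$$
So (A.14) gives $\int(f_{t'}/f_G)^jf_{t'}\le1+C_j/n$. Markov's inequality under $f_{t'}$ then yields
$$
\mathbb E_0\int_{\mathcal G}\Lambda(f_{t'})\,1\{\Lambda(f_G)<n^{-\delta}\Lambda(f_{t'})\}\,d\Pi\le C_jn^{-j\delta}\,\Pi(\mathcal G).
$$
By (A.13), $\Pi(\mathcal G)\le A_n\pi_n(2\pi e)^{d/2}n^C$. For large $j$, the exceptional part is therefore negligible compared with (A.15). Hence
$$
\int_{\mathcal G}\Lambda(f_G)\,d\Pi\ge A_n\pi_n(2\pi e)^{d/2}n^{-\delta-o_P(1)}.
$$
Since $\Pi_n\ge c\Pi$ on $\mathcal G$, this and (A.10) prove (A.7).

**Step 6: Conclusion.** By Lemma A.6, on $\mathcal H_n$ we have $\alpha\le2+o(1)$, and $w\le L^Cn^{-\theta(\alpha)}$ whenever $\alpha\le2-\eta$. So for any neighborhood of $\mathcal A_\gamma$ and all large $n$,
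$$
G\in\mathcal H_n\text{ and }w\ge\underline w_n\quad\Longrightarrow\quad\alpha\text{ lies in that neighborhood}. \tag{A.16}
$$
Cover $\mathcal A_\gamma$ by finitely many intervals for which (A.6) holds. By Lemma A.1, the additive terms $e^{-L^3}$ and the integral over $\mathcal H_n^c$ are smaller than any power of $n$ times the marginal likelihood. Together with (A.7) at a maximizer of $S$, this gives
$$
\int\Lambda(f_G)\,d\Pi_n=N_nn^{S^*+o_P(1)}.
$$
The same covering argument for $\mathcal C\cap\mathcal A_\gamma$ gives the upper bound in the theorem. Applying (A.7) at points of $\mathcal U\cap\mathcal A_\gamma$ gives the lower bound. ∎

### A.6 Proofs for Section 4

**Proof of Theorem 2.** (i) Take $\delta$ from Lemma A.1. Consider the test that rejects when the empirical distribution function is farther than $n^{-\delta/4}$ from the truth in Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, both of its errors against alternatives at distance more than $2n^{-\delta/4}$ are at most $2\exp(-2n^{1-\delta/2})$. Lemma A.1 then shows that the posterior concentrates within Kolmogorov distance $2n^{-\delta/4}$ of the truth.

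In this neighborhood, suppose that $\alpha\le2-\epsilon$. Comparing survival functions at $y=\delta L/8$ gives $\underline w_ne^{-(2-\epsilon)y}\le3e^{-2y}$. Thus $\underline w_n\le3n^{-\epsilon\delta/8}$, which is false for large $n$. If instead $\alpha\ge2+\epsilon$, then $w_0e^{-2y}\le e^{-(2+\epsilon)y}+o(1)$, which is false for a large fixed $y$.

(ii) Take $E=[2+\varepsilon,2+2\varepsilon]$, $w_0=1/2$, and $G_1$ uniform on $E$ with mass $1/2$. Let $\alpha=2-M\varepsilon$, where $M\ge2$ and $M\varepsilon\le1/2$. All $O(1)$ terms below are uniform in $M$ and $\varepsilon$. Since $\vartheta=0$ on $E$, we have $\mu(E)\le C/\log(1/\varepsilon)$.

Subtracting from $\vartheta(\alpha)$ the average of $\vartheta$ over $E$ gives
$$
\theta(\alpha)=2\mu(E)\{\log M+O(1)\}.
$$
The assumption on $h$ gives
$$
\int\log\frac{h(u-\alpha)}{h(u-2)}\,d\mu(u)=\mu(E)\{(s-1)\log M+O(1)\}.
$$
Since $h$ is bounded, $\int|\log|\chi_x||\,d\nu_{\alpha'}=O(1)$ for $x\in E$ and $\alpha'\in[3/2,2]$. Hence $\int\theta\,d\nu_{\alpha'}=a/2+O(\mu(E))$ for such $\alpha'$. Provided $\theta(\alpha)<\gamma$, we conclude that
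$$
S(\alpha)-S(2)=\mu(E)\{(s-1-2b)\log M+O(1)\}.
$$
Choose $M$ so large that the right side is positive, and then $\varepsilon$ so small that $M\varepsilon\le 1/2$ and $\theta(\alpha)<\gamma$. Then $S(2)<S^*$. By upper semicontinuity, $\sup_{[2-\epsilon,\infty)}S<S^*$ for some $\epsilon>0$, and Theorem 1 applies.

Finally, a floor that is not $n^{-o(1)}$ has some exponent $\gamma\in(0,\infty]$ along a subsequence. Redefine it off that subsequence so that it has exponent $\gamma$, and apply (ii). The original posterior is then inconsistent along the subsequence. ∎

**Proof of Theorem 3.** In case (i), $\mathcal A_\gamma=\{\alpha_0\}$, and Theorem 1 gives consistency. In case (ii), since $0\le\theta\le1$, the gamma base measure gives
$$
S(\alpha)-S(\alpha_\gamma)=(s-1)\int\log\frac{u-\alpha}{u-\alpha_\gamma}\,d\mu(u)+O(1),
$$
uniformly in $s\ge1$ and $\alpha\in\mathcal A_\gamma$. The integral is at most $-c$ when $\alpha\ge\alpha_\gamma+\epsilon$. For large $s$, all maximizers therefore lie in $[\alpha_\gamma,\alpha_\gamma+\epsilon)$, and Theorem 1 applies. ∎

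**Proof of Theorem 4.** (i) Choose any interval $E$ as in the definition of $\mathcal M_c$. Lemmas A.1 and A.6, and hence (A.16), require only $F_0\in\mathcal M_c$. So the posterior concentrates near $\mathcal A_\gamma$. By Proposition 1,
$$
\mathcal A_\gamma\subset\{\alpha\in[0,\alpha_0]:\theta_*(\alpha)\le\gamma\}=[\rho(\gamma)\alpha_0,\alpha_0].
$$

(ii) The case $\gamma=0$ follows from (i). For $\gamma>0$, we may assume $\rho(\gamma)+\epsilon<1$. The point $\alpha'=\{\rho(\gamma)+\epsilon/2\}\alpha_0$ satisfies $\theta_*(\alpha')<\gamma$. By Proposition 1, we can choose $E$ with $\theta(\alpha')<\gamma$, so that $\alpha_\gamma\le\alpha'$. Take $w_0=1/2$ and $G_1$ uniform on $E$, and apply Theorem 3(ii). ∎
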